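\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{thmA}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cR}{\mathcal R}

\title{The Limits of Price Discrimination\\ When the Market Is Unknown and Supply Is Limited}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{Tekdir2026} finds the consumer and producer surplus pairs that can arise, over all markets on a given set of values and all segmentations, when the seller has a unit for everyone. I extend his theorem to any compact set of values and any fixed supply. This covers capacity limits, inventories of mixed quality, and optimal auctions of $m$ units to $n$ buyers with i.i.d.\ values. The attainable set is the whole region below a frontier given by a maximization over concave revenue curves, and two segments reach each frontier point. The set need not be convex. Truncated Pareto markets give the entire frontier explicitly under a capacity limit, and in auctions when the values form an interval. In auctions with any finite set of values they give the frontier up to and including the consumer-optimal point, and hence the exact maximum of consumer surplus. Beyond that point they can fail to be optimal.
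\end{abstract}

\section{Introduction}

Many of the sellers who use consumer data have little to sell. An airline has a fixed number of seats, a hotel has a few good rooms and many ordinary ones, and a publisher auctions each impression to a single advertiser. In these markets data affect who is served as well as what is paid, and what the seller learns about one buyer changes the terms offered to the others.

For a seller with unlimited supply the possible effects of data are well understood. \citet{BBM2015} show that the segmentations of a given market generate a triangle of consumer and producer surplus pairs $(u,\pi)$. \citet{Tekdir2026} takes the position of an observer who knows only which values are possible. He shows that the union of the triangles over all markets is a convex polygon, whose frontier is traced by equal-revenue markets.

His proof treats every segment as a separate monopoly, so that outcomes can be mixed. That step is not available when the segments compete for the same goods. This paper asks what becomes of the union when they do.

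The first answer holds for every fixed supply and every compact set of values (Theorem~\ref{thm:union}). The union is exactly the region $0\le u\le\bar w(\pi)-\pi$, where $\bar w(\pi)$ is the value of a maximization over concave revenue curves. Each frontier point is reached with at most two segments and an efficient allocation, and every other point with at most four segments. For a seller with a capacity limit, $\bar w$ has a closed form, and full capacity gives back Tekdir's polygon (Proposition~\ref{prop:capacity}). Convexity does not carry over. It can fail with two values and two qualities (Example~\ref{ex:nonconvex}).

The second answer concerns auctions of $m$ units to $n>m$ buyers drawn independently from the unknown market. Here the equal-revenue markets give way to a larger one-parameter family of truncated Pareto markets. With any finite set of values, this family traces the frontier from the lowest possible profit through the consumer-optimal point (Theorem~\ref{thm:auction}). The largest consumer surplus over all markets and segmentations is therefore the maximum of an explicit function of one variable. The restriction on profit cannot be dropped: with two buyers and three values, other markets can do better at higher profits (Example~\ref{ex:fail}). For that range I have the characterization of Theorem~\ref{thm:union} and an error bound, but no closed form. When the values form an interval, the Pareto family traces the whole frontier (Proposition~\ref{prop:continuum}).

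Two arguments replace mixing. The first splits a market so that the virtual value of its lowest type rises to zero while all other virtual values stay fixed. Efficient allocation then becomes optimal for the seller without raising its profit. The second is used for auctions with finitely many values, where the problem defining $\bar w$ is not a convex program. It describes a market by the reciprocal of its demand, which is a convex function, and straightens that function around a suitable pivot. The objective improves on every gap between adjacent values, however unevenly the values are spaced.

\subsection{Related Literature}

The question and the idea of maximizing surplus under a cap on profit come from \citet{Tekdir2026}. Sets of outcomes over all demand curves have also been found for Cournot oligopoly \citep{CondorelliSzentes2022}, for price competition with captive consumers \citep{Tekdir2026b}, and, in terms of surplus shares, for nonlinear pricing with production costs \citep{BHM2023}. Equal-revenue distributions are buyer-optimal in the single-buyer problems of \citet{RoeslerSzentes2017} and \citet{CondorelliSzentes2020}.

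The closest paper on auctions is \citet{ChenYang2023}. For one unit, they find the i.i.d.\ distribution on $[0,1]$ with a given mean that is best for the buyers, and the one that is worst for the seller. Truncated Pareto distributions with a constant virtual value below the top appear there, as does the use of virtual values as the choice variable. For one unit and values in $[0,1]$, the largest consumer surplus without segmentation can be obtained from their result by optimizing over the mean. I describe the whole set of outcomes, allow segmentation and general supply, and treat finite sets of values, where surplus is no longer linear in the revenue curve. \citet{Alijani2022} study segmentation in an auction with known distributions. They show that the triangle can fail with two non-identical buyers, and they give approximation guarantees for consumer surplus.

The tools I borrow are the virtual values of \citet{Myerson1981} and the revenue curves of \citet{BulowRoberts1989}. Treating inventories and auctions through one feasibility constraint follows \citet{KMS2021} and \citet{BHM2022}. The link between regularity and convexity of reciprocal demand is also known; see \citet{Ewerhart2013}.

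\section{Model}\label{sec:model}

There is a unit mass of consumers with unit demand. Their values lie in a compact set $V\subset[0,\infty)$ with $a=\min V<b=\max V$. A market is a probability distribution $F$ on $V$, with tail $S(v)=F([v,b])$. When $V$ is finite I write $V=\{v_1<\dots<v_K\}$ and $\Delta_k=v_k-v_{k-1}$ for $k\ge2$.

The seller owns a fixed stock of goods and has no costs. A \emph{supply} is a nonincreasing, left-continuous function $y:[0,1]\to[0,\infty)$ with positive integral, where $y(q)$ is the quality of the good at rank $q$. A consumer with value $v$ who receives expected quality $x$ and pays $P$ gets $vx-P$. Set $y=0$ on $(1,\infty)$ and $Y(q)=\int_0^qy$. Let $\nu$ be the finite measure on $(0,1]$ with $y(q)=\nu([q,1])$. For bounded measurable $f$, Fubini's theorem gives
\begin{equation}\label{eq:layers}
\int_0^1f(q)y(q)\,dq=\int\Big(\int_0^\kappa f(q)\,dq\Big)d\nu(\kappa),
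\quad\text{so that}\quad Y(q)=\int\min(q,\kappa)\,d\nu(\kappa).
\end{equation}

A segmentation of $F$ is a finite list of markets $F_i$ and weights $\sigma_i>0$ with $\sum_i\sigma_iF_i=F$. The seller observes each consumer's segment. A mechanism specifies an allocation $x_i(v)\ge0$ and a payment $P_i(v)$ for every $i$ and $v\in\supp F_i$. It must be incentive compatible and individually rational within each segment. It must also be feasible, which means that no group of consumers receives more than the best goods available for a group of its size:
\begin{equation}\label{eq:feasible}
\sum_i\sigma_i\int_{B_i}x_i\,dF_i\le Y\Big(\sum_i\sigma_iF_i(B_i)\Big)\qquad\text{for all Borel sets }B_i.
\end{equation}
A \emph{priority rule} lines the consumers up along $[0,1]$ according to their segments and values, breaks ties uniformly at random, and gives quality $y(q)$ to the consumer at position $q$. It satisfies~\eqref{eq:feasible}, with equality for any group that stands ahead of everyone else.

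Producer surplus $\pi$ is the total payment, and consumer surplus $u$ is the consumers' total utility. Let $W(F)$ be the set of pairs $(u,\pi)$ generated by a segmentation of $F$ and a mechanism that maximizes profit given that segmentation. The object of study is the union
\[
U=\bigcup_FW(F).
\]

Three supplies are of particular interest. \emph{Unlimited supply} is $y=1$ on $[0,1]$. A \emph{capacity} $c\in(0,1]$ is $Y(q)=\min(q,c)$. In an \emph{auction}, the seller has $m$ identical units and faces $n>m$ buyers, whose segments and values are drawn independently across buyers from the segmented market. This is the supply
\begin{equation}\label{eq:auction}
y(q)=\Pr[\operatorname{Bin}(n-1,q)<m],\qquad nY(q)=\mathbb E\min\{m,\operatorname{Bin}(n,q)\},
\end{equation}
with $u$ and $\pi$ measured per buyer. Indeed, averaging over permutations of the buyers makes any auction symmetric without changing $u$ or $\pi$, and symmetric interim winning probabilities come from some auction if and only if they satisfy~\eqref{eq:feasible} \citep{Border1991,CKM2013}.

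The result to be extended is the following.

\begin{thmA}[\citealp{Tekdir2026}, Theorem 1]
With unlimited supply and finitely many positive values,
\[
U=\Big\{(u,\pi):a\le\pi\le b,\ \ 0\le u\le a+\sum_{k\ge2}\Delta_k\min\Big(1,\frac{\pi}{v_k}\Big)-\pi\Big\}.
\]
\end{thmA}

\section{Main Results}\label{sec:main}

\subsection{Revenue Curves Bound the Union}

Let $\cR$ be the set of concave, nondecreasing functions $R$ on $[0,1]$ with $aq\le R(q)\le bq$. I call them \emph{revenue curves}. For $t\in[a,b]$, let $\lfloor t\rfloor$ be the largest element of $V$ that does not exceed $t$. For $R\in\cR$ define
\[
v_R(q)=\Big\lfloor\frac{R(q)}q\Big\rfloor,\qquad\Omega(R)=\int_0^1v_R(q)y(q)\,dq,\qquad\Pi(R)=\int R\,d\nu.
\]
The function $v_R$ is nonincreasing. Let $F_R$ be the distribution of $v_R(q)$ when $q$ is uniform on $(0,1]$. This market has tail
\begin{equation}\label{eq:tail}
S(v)=\max\{q\in[0,1]:R(q)\ge vq\},\qquad v\in V,
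\end{equation}
and $\Omega(R)$ is its efficient surplus. For $\pi\in[aY(1),bY(1)]$, let
\begin{equation}\label{eq:wbar}
\bar w(\pi)=\max\{\Omega(R):R\in\cR,\ \Pi(R)\le\pi\}.
\end{equation}

\begin{lemma}\label{lem:wbar}
The maximum in~\eqref{eq:wbar} is attained, and $\bar w$ is strictly increasing.
\end{lemma}

\begin{proof}
The curve $R(q)=aq$ is feasible. Curves in $\cR$ are $b$-Lipschitz, so $\cR$ is compact in the uniform norm. The functional $\Pi$ is continuous. Since $\lfloor\cdot\rfloor$ is bounded and upper semicontinuous, $\Omega$ is upper semicontinuous by Fatou's lemma. Hence a maximizer exists.

Let $R$ be a maximizer at $\pi<bY(1)$, and let $p$ be the largest $q$ with $R(q)=bq$. Then $bY(p)\le\Pi(R)<bY(1)$, so $p<1$ and $y$ is positive just to the right of $p$. For $\theta>0$, the curve $\min\{bq,R(q)+\theta\}$ belongs to $\cR$, lies above $R$, and equals $bq$ just to the right of $p$. It therefore has strictly larger $\Omega$, while $\Pi$ rises by at most $\theta y(0)$.
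\end{proof}

\begin{lemma}\label{lem:bound}
If $(u,\pi)\in U$, then $aY(1)\le\pi\le bY(1)$ and $0\le u\le\bar w(\pi)-\pi$.
\end{lemma}

\begin{proof}
Let $(u,\pi)\in W(F)$. Consider lotteries over uniform prices for a good of quality one, allowing prices at which nobody buys. Let $R(q)$ be the supremum of expected revenue in $F$ over lotteries whose expected sales are at most $q$. Lotteries can be mixed, so $R$ is concave, and the other requirements for $R\in\cR$ are immediate.

\emph{Total surplus is at most $\Omega(R)$.} Let $v(q)=\max\{v:S(v)\ge q\}\in V$. Offering the price $v(q)$ with probability $q/S(v(q))$ shows that $R(q)\ge qv(q)$, and so $v(q)\le v_R(q)$. Apply~\eqref{eq:feasible} to the consumers with value at least $t$ and integrate over $t$:
\[
u+\pi\le\int_0^bY(S(t))\,dt=\int_0^1v(q)y(q)\,dq\le\Omega(R).
\]

\emph{Profit is at least $\Pi(R)$.} Suppose first that $\nu$ has finite support. For each $\kappa$ in the support take a lottery with expected sales at most $\kappa$, and offer it in every segment. It gives a group of mass $q$ at most $\min(q,\kappa)$. Add up the allocations and payments of these lotteries with weights $\nu(\{\kappa\})$. The sum is incentive compatible and individually rational, it is feasible by~\eqref{eq:layers}, and its profit can be made arbitrarily close to $\Pi(R)$. For general $\nu$, round each $\kappa$ down to a multiple of $1/j$. This preserves feasibility and loses at most $by(0)/j$. Hence $\pi\ge\Pi(R)$.

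Individual rationality gives $u\ge0$. Thus $aY(1)\le\Pi(R)\le\pi\le u+\pi\le\Omega(R)\le bY(1)$, and $\Omega(R)\le\bar w(\pi)$.
\end{proof}

\subsection{Two Segments Make Efficiency Optimal}

To reach the bound, the seller must be willing to allocate efficiently. Call a market $F$ \emph{regular} if there is a nondecreasing function $\varphi:\supp F\to[0,b]$, its \emph{virtual value}, such that
\begin{equation}\label{eq:regular}
\int_{[v,b]}\varphi\,dF=vS(v)\qquad\text{for all }v\in\supp F.
\end{equation}
This definition requires virtual values to be nonnegative. The market $\delta_v$, in which everyone has value $v$, is regular with virtual value $v$. The next lemma is the argument of \citet{Myerson1981} in the present notation.

\begin{lemma}\label{lem:myerson}
Suppose that all segments are regular, and let $\Phi$ be the virtual value of a random consumer. Take a priority rule that puts higher virtual values first and, within each segment, higher values first. With suitable payments this rule maximizes profit, and the profit is $\int_0^bY(\Pr[\Phi>t])\,dt$.
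\end{lemma}

\begin{proof}
Fix a segment $F$. By Myerson's payment formula, an allocation $x$ is implementable if and only if it is nondecreasing, and the largest payments that implement it are
\[
P(v)=\int_0^{x(v)}\hat v(\tau)\,d\tau,\qquad\hat v(\tau)=\inf\{v\in\supp F:x(v)>\tau\}.
\]
(These payments sell each increment of quality at a posted price, so they implement $x$. Conversely, along any chain of types $w_1<\dots<w_j=v$, participation and the downward incentive constraints bound the payment of $v$ by $w_1x(w_1)+\sum_{i\ge2}w_i(x(w_i)-x(w_{i-1}))$. The infimum of these bounds is $P(v)$.)

The set $\{x>\tau\}$ is the part of the support in $[\hat v(\tau),b]$ or in $(\hat v(\tau),b]$. By~\eqref{eq:regular}, with a limit from the right in the second case, $\hat v(\tau)F(x>\tau)=\int_{\{x>\tau\}}\varphi\,dF$. Integrating over $\tau$ gives $\int P\,dF=\int x\varphi\,dF$. Summing over segments, the profit of any mechanism is at most
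\[
\mathbb E[x\Phi]=\int_0^b\mathbb E\big[x\mathbf 1\{\Phi>t\}\big]\,dt\le\int_0^bY(\Pr[\Phi>t])\,dt
\]
by~\eqref{eq:feasible}. The priority rule is nondecreasing within each segment and attains this bound.
\end{proof}

The profit in Lemma~\ref{lem:myerson} can also be written as $\int_0^1\Phi(q)y(q)\,dq$, where $\Phi(q)$ is the virtual value at position $q$ of the line.

\begin{lemma}\label{lem:split}
For every $R\in\cR$, the market $F_R$ can be split into at most two regular segments whose virtual values are restrictions of one nondecreasing function $\varphi$, with
\begin{equation}\label{eq:below}
\int_0^\kappa\varphi(v_R(q))\,dq\le R(\kappa)\qquad\text{for all }\kappa\in[0,1].
\end{equation}
One segment is enough if $R(1)\in V$.
\end{lemma}

\begin{proof}
Write $F=F_R$ and $\ell=\lfloor R(1)\rfloor$, so that no consumer has a value below $\ell$. Define $\varphi$ on $V\cap[\ell,b]$ as follows. If $v$ is an atom of $F$, then $\varphi(v)$ is the average of $R'$ over the interval $\{q:v_R(q)=v\}$. Otherwise $\varphi(v)$ is the left derivative of $R$ at $S(v)$, or the right derivative if $S(v)=0$. Since $R\in\cR$, this function is nondecreasing with values in $[0,b]$.

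The left side of~\eqref{eq:below} is obtained from $R$ by replacing its graph with a chord over the interval of each atom. Hence~\eqref{eq:below} holds, with equality at every $\kappa=S(v)$. For $v\in V$ with $v\ge R(1)$, equation~\eqref{eq:tail} and continuity give $R(S(v))=vS(v)$. So~\eqref{eq:regular} holds at all such $v$, and $F$ is regular if $R(1)\in V$.

Otherwise $\ell<R(1)<h$, where $h$ is the next element of $V$ above $\ell$. Put $s=S(h)<1$. The market has an atom of size $1-s$ at $\ell$, and $\varphi(\ell)=(R(1)-hs)/(1-s)$. Lower this one number to
\[
\varphi(\ell)=\frac{\max(0,\ell-hs)}{1-s}.
\]
Monotonicity and~\eqref{eq:below} are preserved. If $\ell\ge hs$, then~\eqref{eq:regular} now holds at $\ell$ too, and $F$ is regular.

If $\ell<hs$, let $G$ be $F$ conditioned on $[h,b]$, and let
\[
G_0=\Big(1-\frac\ell h\Big)\delta_\ell+\frac\ell h\,G,\qquad\sigma=\frac{1-s}{1-\ell/h}\in(0,1).
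\]
Then $F=\sigma G_0+(1-\sigma)G$. On $[h,b]$ both segments are multiples of $F$, so both satisfy~\eqref{eq:regular} there. Finally $\varphi(\ell)=0$ and $\int\varphi\,dG=h$, so $\int\varphi\,dG_0=\ell$. This is~\eqref{eq:regular} for $G_0$ at $\ell$.
\end{proof}

\subsection{The Union}

\begin{theorem}\label{thm:union}
For every supply and every compact set of values,
\[
U=\{(u,\pi):aY(1)\le\pi\le bY(1),\ 0\le u\le\bar w(\pi)-\pi\}.
\]
Every frontier point $(\bar w(\pi)-\pi,\pi)$ is generated with at most two segments and an efficient allocation. Every point of $U$ is generated with at most four segments.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:bound} gives one inclusion. For the other, fix $\pi$, let $R$ solve~\eqref{eq:wbar}, and segment $F_R$ as in Lemma~\ref{lem:split}.

\emph{The frontier.} The segments share one nondecreasing virtual value function, so priority by value is optimal by Lemma~\ref{lem:myerson}. This allocation is efficient and creates total surplus $\Omega(R)=\bar w(\pi)$. By~\eqref{eq:layers} and~\eqref{eq:below}, the profit $\pi'$ satisfies $\pi'\le\Pi(R)\le\pi$. Lemma~\ref{lem:bound} gives $\bar w(\pi)\le\bar w(\pi')$, and so $\pi'=\pi$ by Lemma~\ref{lem:wbar}.

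\emph{A family of segmented markets.} For $(\theta,r)\in[0,1]^2$, scale the original segments by $1-\theta$, and add the segments $\delta_b$ and $\delta_a$ with weights $\theta r$ and $\theta(1-r)$. Segments of weight zero are dropped. Put the new segment $\delta_b$ first, then the original consumers with $\varphi\ge a$, then the new segment $\delta_a$, and then the remaining original consumers. The original consumers stay in order of value. By Lemma~\ref{lem:myerson} this rule is optimal. Call its outcome $(u(\theta,r),\pi(\theta,r))$.

An original consumer who stood at $q$ now stands at $\theta r+(1-\theta)q$ if $\varphi\ge a$, and at $\theta+(1-\theta)q$ otherwise. Each new segment occupies an interval whose endpoints are continuous in $(\theta,r)$. Since $y$ is bounded and continuous almost everywhere, total surplus and profit are continuous in $(\theta,r)$ by dominated convergence.

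\emph{Holding profit fixed.} Raising $r$ raises $\Pr[\Phi>t]$ weakly, so $\pi(\theta,r)$ is nondecreasing in $r$. Since $\varphi\le b$, the same formula gives $\pi(\theta,1)\ge\pi$. When $r=0$, the first $\kappa$ positions hold the first fraction $q_1$ of the original consumers and a fraction $q_2$ of the new ones, with $\kappa=(1-\theta)q_1+\theta q_2$. Their virtual values add up to at most
\[
(1-\theta)R(q_1)+\theta aq_2\le(1-\theta)R(q_1)+\theta R(q_2)\le R(\kappa).
\]
By~\eqref{eq:layers}, $\pi(\theta,0)\le\Pi(R)\le\pi$.

The compact set $Z=\{(\theta,r):\pi(\theta,r)=\pi\}$ thus has a nonempty interval as its section at every $\theta$. It is connected, because a partition of $Z$ into two nonempty compact sets would project to such a partition of $[0,1]$. On $Z$, consumer surplus equals $\bar w(\pi)-\pi$ at $\theta=0$. It equals zero at $\theta=1$, where every virtual value is the true value. By continuity it takes every value in between.
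\end{proof}

\subsection{Truncated Pareto Markets}

For $p\in[0,1]$, let $R^p$ be the piecewise linear curve through $(0,0)$, $(p,bp)$ and $(1,\max(a,bp))$. It is the smallest curve in $\cR$ with $R(p)=bp$, and so it is pointwise nondecreasing in $p$. Its second piece has slope
\[
\rho=\frac{\max(0,a-bp)}{1-p},
\]
with $\rho=0$ at $p=1$. By~\eqref{eq:tail}, the market of $R^p$ has the truncated Pareto tail
\[
S^p(v)=\min\Big\{1,\frac{p(b-\rho)}{v-\rho}\Big\},\qquad v\in V,\ v>a.
\]
For $p\ge a/b$ we have $\rho=0$, and these are the equal-revenue markets. For $p<a/b$, all consumers below the top value have the same positive virtual value $\rho$. Write $\pi_p=\Pi(R^p)$ and $w_p=\Omega(R^p)$. Then
\begin{equation}\label{eq:pareto}
\pi_p=bY(p)+\rho\big(Y(1)-Y(p)\big),\qquad
w_p=aY(1)+\sum_{k\ge2}\Delta_kY(S^p(v_k)),
\end{equation}
where the second formula is for finite $V$. As $p$ goes from $0$ to $1$, $\pi_p$ moves continuously from $aY(1)$ to $bY(1)$.

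Any $R\in\cR$ crosses $R^p$ at most once. The difference $d=R-R^p$ is nonpositive on $[0,p]$ and concave on $[p,1]$. It is nondecreasing on $[p,1]$ if $p\ge a/b$, and $d(1)\ge0$ if $p<a/b$. Therefore
\begin{equation}\label{eq:crossing}
d(q)>0\ \Longrightarrow\ d>0\text{ on }[q,1),\text{ and also }d(1)>0\text{ if }p\ge a/b.
\end{equation}

\begin{proposition}\label{prop:capacity}
Suppose that $V$ has two elements or that the supply is a capacity. Then $\bar w(\pi)=w_p$, where $p$ is the largest parameter with $\pi_p=\pi$. For a capacity $c$ and finite $V$,
\[
\bar w(\pi)=ac+\sum_{k\ge2}\Delta_k\min\Big\{c,\frac{\pi-\rho c}{v_k-\rho}\Big\},\qquad\rho=\frac{\max(0,a-\pi)}{1-c},
\]
with $\rho=0$ if $c=1$.
\end{proposition}

\begin{proof}
Let $\Pi(R)\le\pi$. Suppose there are two values, and let $p'$ be the mass of $F_R$ at $b$. Then $R^{p'}\le R$, so $p'\le p$ and $\Omega(R)=w_{p'}\le w_p$.

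With a capacity, $\Pi(R)=R(c)$, so $d(c)\le0$. If $c=1$, then $p=\pi/b\ge a/b$. For every $c$, it follows from~\eqref{eq:crossing} that $R\le R^p$ on $[0,c]$, and so $\Omega(R)\le w_p$. If $\pi<bc$, the second piece of $R^p$ is the line through $(c,\pi)$ with the stated slope, which gives the formula. If $\pi=bc$, both sides of the formula equal $bc$.
\end{proof}

At $c=1$, Theorem~\ref{thm:union} and Proposition~\ref{prop:capacity} give the polygon quoted in Section~\ref{sec:model}. With other supplies the union need not be convex, so no argument that mixes outcomes could prove Theorem~\ref{thm:union}.

\begin{example}\label{ex:nonconvex}
Let $V=\{1,2\}$. The seller has a mass $\frac14$ of goods of quality $2$ and a mass $\frac14$ of quality $1$. For $p\le\frac12$, equation~\eqref{eq:pareto} gives $w_p=\frac34+Y(p)$ and $\pi_p=\frac32-(\frac34-Y(p))/(1-p)$. The slope of $\bar w$ at $\pi_p$ is $\frac85(1-p)^2$ for $p<\frac14$ and $2(1-p)^2$ for $\frac14<p<\frac12$. At $\pi=\frac76$ it jumps up from $\frac9{10}$ to $\frac98$, so $U$ is not convex.
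\end{example}

\section{Auctions with Finitely Many Values}\label{sec:auctions}

The results for auctions use the following property of the supply.
\begin{quote}
\textbf{Condition H.} The function $y$ is continuously differentiable on $[0,1]$ and positive on $[0,1)$, with $y(1)=0$. The function $\eta(q)=-(1-q)y'(q)/y(q)$ is positive and nondecreasing on $(0,1)$.
\end{quote}
Every auction with $1\le m<n$ satisfies it, since differentiating~\eqref{eq:auction} gives
\[
\frac{n-m}{\eta(q)}=\sum_{j=0}^{m-1}\frac{\binom{n-1}{j}}{\binom{n-1}{m-1}}\Big(\frac{1-q}q\Big)^{m-1-j}.
\]
Under Condition H, the measure $\nu$ has density $|y'|$ and the ratio $|y'|/y$ is nondecreasing. The elasticity $\varepsilon(q)=q|y'(q)|/y(q)=q\eta(q)/(1-q)$ increases continuously and strictly from $0$ to $\infty$. Throughout this section $V$ is finite and Condition H holds.

\subsection{An Inequality for One Gap}

I will maximize $\Omega-\lambda\Pi$ for $\lambda\ge1$. Define $q^\circ\in(0,1)$ by $\lambda\varepsilon(q^\circ)=1$. For $0<t<1$, $t<s\le\infty$ and an affine function $e$, let
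\[
\Gamma_{t,s}(e)=\lambda\int_t^{\min(s,1)}e(q)|y'(q)|\,dq-\Big(1-\frac ts\Big)y(t)e(t).
\]
This will be the effect of a perturbation $e$ on the part of the objective that belongs to one gap between adjacent values. It is linear in $e$, and
\begin{equation}\label{eq:monotone}
e\ge\tilde e\text{ on }[t,\min(s,1)]\text{ and }e(t)=\tilde e(t)\ \Longrightarrow\ \Gamma_{t,s}(e)\ge\Gamma_{t,s}(\tilde e).
\end{equation}

\begin{lemma}\label{lem:gap}
Let $\lambda\ge1$. Then $\Gamma_{t,s}(e)\ge0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $e(q)=1-q$, with $t\ge q^\circ$ and $s\le1$;
\item[(ii)] $e(q)=1-q/s$, with $t\ge q^\circ$ and $s\ge1$;
\item[(iii)] $e(q)=q-q^\circ$, with $t<q^\circ$ or $s\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\eta=\eta(t)$ and $\delta=(s-t)/(1-t)$. Condition H gives $y(q)\le y(t)\big(\frac{1-q}{1-t}\big)^\eta$ for $q\in[t,1]$. Integrate by parts and use this bound, and then use $(1-\delta)^\eta\le\exp(-\eta\delta)\le1/(1+\eta\delta)$:
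\begin{align*}
\int_t^s(1-q)|y'|\,dq&=(1-t)y(t)-(1-s)y(s)-\int_t^sy\,dq\\
&\ge(1-t)y(t)\frac{\eta}{\eta+1}\big(1-(1-\delta)^{\eta+1}\big)\ \ge\ (1-t)y(t)\frac{\eta\delta}{1+\eta\delta}.
\end{align*}
Since $\lambda\varepsilon(t)\ge1$, we have $\lambda\eta\delta\ge(s-t)/t$. Together with $\lambda\ge1$, this gives
\[
\frac{\lambda\eta\delta}{1+\eta\delta}\ge\frac{\lambda\eta\delta}{1+\lambda\eta\delta}\ge1-\frac ts,
\]
which proves the claim.

(ii) Here $\Gamma_{t,s}(e)=\lambda\int_t^1(1-q/s)|y'|\,dq-(1-t/s)^2y(t)$, a concave function of $1/s\in[0,1]$. It equals $(\lambda-1)y(t)\ge0$ at $1/s=0$, and it is nonnegative at $1/s=1$ by (i).

(iii) Suppose $t<q^\circ$, and let $s^\circ=\min(s,q^\circ)$. On $[t,q^\circ]$, monotonicity of $|y'|/y$ gives $\lambda|y'(q)|\le y(q)/q^\circ\le y(t)/q^\circ$. The integrand below is nonpositive beyond $q^\circ$, so
\[
\lambda\int_t^{\min(s,1)}(q^\circ-q)|y'|\,dq\le(q^\circ-t)y(t)\frac{s^\circ-t}{q^\circ}\le(q^\circ-t)y(t)\Big(1-\frac ts\Big),
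\]
as required. If instead $t\ge q^\circ$ and $s\le1$, then $q-q^\circ\ge(t-q^\circ)(1-q)/(1-t)$ on $[t,s]$, with equality at $t$. Apply~\eqref{eq:monotone} and (i).
\end{proof}

\subsection{Straightening Reciprocal Demand}

\begin{lemma}\label{lem:straighten}
For every $\lambda\ge1$ and $R\in\cR$, $\ \Omega(R)-\lambda\Pi(R)\le\max_{p\in[0,1]}(w_p-\lambda\pi_p)$.
\end{lemma}

\begin{proof}
We may assume that $R(q)=bq$ near zero. Otherwise, prove the bound for $\min\{bq,R(q)+\theta\}$ and let $\theta\downarrow0$.

\emph{Step 1: a change of variables.} Extend $R$ as a constant beyond $1$, and let $T(\zeta)=\zeta R(1/\zeta)$, with $T(0)=0$. This function is continuous, concave and nondecreasing, and it equals $b$ for large $\zeta$. Its inverse $z(v)=\min\{\zeta:T(\zeta)\ge v\}$ is continuous, convex and strictly increasing on $[0,b]$, with
\[
z(0)=0,\qquad z(a)\le1\le z(b).
\]
By~\eqref{eq:tail}, $S(v_k)=\min\{1,1/z(v_k)\}$ for $k\ge2$. Also $R(\kappa)=\kappa T(1/\kappa)$, and $T(1/\kappa)$ is the length of $\{v\in[0,b]:z(v)\le1/\kappa\}$. Fubini's theorem gives
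\[
\Pi(R)=\int_0^bN(z(v))\,dv,\qquad N(\zeta)=\int_0^{\min(1,1/\zeta)}q|y'(q)|\,dq.
\]
The function $N$ is nonincreasing and Lipschitz, and it equals $Y(1)$ on $[0,1]$. Hence
\[
\Omega(R)-\lambda\Pi(R)=(1-\lambda)aY(1)+\sum_{k\ge2}J_k(z),
\]
where
\[
J_k(z)=\Delta_kY\Big(\frac1{z(v_k)}\Big)-\lambda\int_{v_{k-1}}^{v_k}N(z(v))\,dv.
\]
Replace $z$ by its linear interpolation between the points of $\{0\}\cup V$. This raises $z$ weakly and leaves it unchanged on $V$, so no $J_k$ falls. The properties of $z$ listed above are preserved.

For $p\in(0,1]$, the function that corresponds to $R^p$ is $z^p(v)=(v-\rho)/(p(b-\rho))$ on $[a,b]$. It suffices to find $p$ with $J_k(z^p)\ge J_k(z)$ for every $k$.

\emph{Step 2: the pivot.} Put $z^\circ=1/q^\circ>1$, and let $v^\circ$ be the largest $v\in[0,b]$ with $z(v)\le z^\circ$. Then $v^\circ>a$ and $z(v^\circ)\ge1$. As $p$ falls from $1$ to $0$, $z^p(v^\circ)$ moves continuously from $v^\circ/b\le1$ to infinity. Choose $p$ with $z^p(v^\circ)=z(v^\circ)$, and let $D=z^p-z$.

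The function $D$ is concave on $[a,b]$, and $D(a)\ge0$. For $p<a/b$ the last claim holds because $z^p(a)=1$. For $p\ge a/b$ it holds because $v/(bp)-z(v)$ is concave on $[0,b]$ and vanishes at $0$ and at $v^\circ$. Consequently
\[
D\ge0\text{ on }[a,v^\circ],\qquad D\le0\text{ on }[v^\circ,b].
\]
For $\theta\in[0,1]$, the function $z_\theta=z+\theta D$ is convex and strictly increasing on $[a,b]$, with $z_\theta(a)\le1$ and $z_\theta(v^\circ)=z(v^\circ)$. I show that each $J_k(z_\theta)$ is nondecreasing in $\theta$.

\emph{Step 3: the derivative on one gap.} Fix $k$ and $\theta$, and put $t=1/z_\theta(v_k)$ and $s=1/z_\theta(v_{k-1})\le\infty$. If $t\ge1$, the derivative of $J_k(z_\theta)$ is zero, so assume $t<1$. On $[v_{k-1},v_k]$ both $D$ and $z_\theta$ are affine. In terms of $q=1/z_\theta(v)$, the function $e(q)=qD(v)$ is therefore affine in $q$. We have $N'(1/q)=-q^3|y'(q)|$ for $q<1$ and $N'(1/q)=0$ for $q>1$. Differentiating and changing variables from $v$ to $q$ gives
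\[
\frac{d}{d\theta}J_k(z_\theta)=\frac{\Delta_k}{1/t-1/s}\,\Gamma_{t,s}(e).
\]

\emph{Step 4: gaps with $v_k\le v^\circ$.} Here $t\ge q^\circ$, and $e\ge0$ on $[t,s)$. If $s\ge1$, a nonnegative affine function on $[t,s)$ satisfies $e(q)\ge e(t)(1-q/s)/(1-t/s)$. Then $\Gamma_{t,s}(e)\ge0$ by~\eqref{eq:monotone} and Lemma~\ref{lem:gap}(ii).

If $s<1$, let $\tilde v\in[a,v_{k-1})$ solve $z_\theta(\tilde v)=1$. On $(\tilde v,v^\circ]$, the ratio $D(v)/(v-\tilde v)$ is nonnegative and nonincreasing, because $D$ is concave and $D(\tilde v)\ge0$. The ratio $(z_\theta(v)-1)/(v-\tilde v)$ is positive and nondecreasing. So
\[
\frac{e(q)}{1-q}=\frac{D(v)}{z_\theta(v)-1}
\]
is nonincreasing in $v$, and hence nondecreasing in $q$. Thus $e(q)\ge e(t)(1-q)/(1-t)$ on $[t,s]$, and $\Gamma_{t,s}(e)\ge0$ by~\eqref{eq:monotone} and Lemma~\ref{lem:gap}(i).

\emph{Step 5: gaps with $v_k>v^\circ$.} Now $v^\circ<b$, so $z_\theta(v^\circ)=z^\circ$ and $t<q^\circ$. For $v\ne v^\circ$ let $\alpha(v)=(z(v)-z^\circ)/(v-v^\circ)$, and let $\beta>0$ be the slope of $z^p$. Then
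\[
e(q)=A(v)\,\frac{q-q^\circ}{q^\circ},\qquad A(v)=\frac{-D(v)}{z_\theta(v)-z^\circ}=\frac{\alpha(v)-\beta}{(1-\theta)\alpha(v)+\theta\beta}.
\]
By convexity $\alpha$ is nondecreasing, and therefore so is $A$. Also $A(v_k)\ge0$, since $D(v_k)\le0$. If $v_{k-1}\le v^\circ$, then $A$ is constant on the gap, because $z$ is affine there. If $v_{k-1}>v^\circ$, then $q<q^\circ$ and $A(v)\le A(v_k)$ throughout the gap. In both cases $e(q)\ge A(v_k)(q-q^\circ)/q^\circ$, with equality at $t$. Hence $\Gamma_{t,s}(e)\ge0$ by~\eqref{eq:monotone} and Lemma~\ref{lem:gap}(iii).
\end{proof}

\subsection{The Frontier up to the Consumer Optimum}

It remains to find which Pareto markets are selected by some $\lambda\ge1$. For $p\in(0,1)$ let $\Lambda(p)=(dw_p/dp)/(d\pi_p/dp)$, using right derivatives at $p=a/b$.

\begin{lemma}\label{lem:slope}
The derivative $d\pi_p/dp$ is positive on $(0,1)$. If $0<p<p'<1$ and $\Lambda(p')\ge1$, then $\Lambda(p)\ge\Lambda(p')$.
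\end{lemma}

\begin{proof}
Write $S_k=S^p(v_k)$. I show that $\Lambda$ is nonincreasing on each side of $a/b$, and then compare the two sides.

\emph{The range $p\ge a/b$.} Here $d\pi_p/dp=by(p)>0$, and
\begin{equation}\label{eq:right}
\Lambda(p)=\sum_{k\ge2}\frac{\Delta_k}{v_k}\,\frac{y(bp/v_k)}{y(p)}.
\end{equation}
Each ratio $y(bp/v_k)/y(p)$ has elasticity $\varepsilon(p)-\varepsilon(bp/v_k)\le0$ until it reaches zero, and it stays at zero afterwards.

\emph{The range $p<a/b$.} Here $\pi_p=bY(1)-(b-a)(Y(1)-Y(p))/(1-p)$. Its derivative is $(b-a)B(p)/(1-p)^2>0$, where $B(p)=\int_p^1(1-q)|y'|\,dq$. The tails satisfy
\[
\frac{S_k}{1-S_k}=\frac{b-a}{v_k-a}\cdot\frac p{1-p},\qquad\text{so}\qquad\frac{dS_k}{dp}=\frac{S_k(1-S_k)}{p(1-p)}.
\]
With $\psi(q)=q(1-q)y(q)$, this gives
\begin{equation}\label{eq:left}
\Lambda(p)=\frac{1-p}{b-a}\cdot\frac{(1-p)y(p)}{B(p)}\cdot\sum_{k\ge2}\Delta_k\frac{\psi(S_k)}{\psi(p)}.
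\end{equation}
The first factor is decreasing. The second is nonincreasing, because
\[
\frac{B(p)}{(1-p)y(p)}=1-\int_0^1\frac{y(1-(1-p)r)}{y(p)}\,dr
=1-\int_0^1\exp\Big(-\int_r^1\eta\big(1-(1-p)\tau\big)\frac{d\tau}\tau\Big)dr
\]
is nondecreasing in $p$. For the third, the derivative of $\ln\psi$ with respect to the log odds $\ln(q/(1-q))$ is $1-2q-q\eta(q)$, which is decreasing. The log odds of $S_k$ exceed those of $p$ by a nonnegative constant, so $\psi(S_k)/\psi(p)$ is nonincreasing.

\emph{The point $p=a/b>0$.} Suppose that $\lambda=\Lambda(p)\ge1$. We need $\Lambda(p-)\ge\lambda$. At this point $S_k=a/v_k$, and with $S_1=1$ the intervals $[S_k,S_{k-1}]$ partition $[p,1]$. Since $1-S_k/S_{k-1}=\Delta_k/v_k$,
\[
\Gamma(e):=\sum_{k\ge2}\Gamma_{S_k,S_{k-1}}(e)=\lambda\int_p^1e|y'|\,dq-\sum_{k\ge2}\frac{\Delta_k}{v_k}y(S_k)e(S_k).
\]
By~\eqref{eq:right}, $\Gamma(1)=0$. By Lemma~\ref{lem:gap}(iii), $\Gamma(q-q^\circ)\ge0$. Linearity gives $\Gamma(1-q)\le0$, that is,
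\[
\lambda\le\frac1{B(p)}\sum_{k\ge2}\frac{\Delta_k}{v_k}(1-S_k)y(S_k).
\]
The right side is~\eqref{eq:left} evaluated at $p=a/b$, which is $\Lambda(p-)$.
\end{proof}

\begin{theorem}\label{thm:auction}
Let $V$ be finite and let the supply satisfy Condition H, as it does in every auction with $1\le m<n$. With $\pi_p$ and $w_p$ given by~\eqref{eq:pareto}, let $p^*$ be the largest maximizer of $w_p-\pi_p$ on $[0,1]$. Then
\[
\bar w(\pi_p)=w_p\qquad\text{for all }p\in[0,p^*].
\]
The largest consumer surplus over all markets and all segmentations is $w_{p^*}-\pi_{p^*}$, and it is attained at producer surplus $\pi_{p^*}$.
\end{theorem}

\begin{proof}
Suppose that $p$ maximizes $w_{p'}-\lambda\pi_{p'}$ over $p'$ for some $\lambda\ge1$. By Lemma~\ref{lem:straighten}, every $R$ with $\Pi(R)\le\pi_p$ has $\Omega(R)\le w_p$, so $\bar w(\pi_p)=w_p$.

For $p=p^*$ take $\lambda=1$. For $0<p<p^*$ take $\lambda=\Lambda(p)$. This number is at least one. Otherwise Lemma~\ref{lem:slope} would give $\Lambda<1$ on $[p,1)$, and $p^*$ would not be a maximizer. The same lemma gives $\Lambda\ge\lambda$ to the left of $p$ and $\Lambda\le\lambda$ to the right, so $p$ maximizes $w_{p'}-\lambda\pi_{p'}$. For $p=0$, the curve $R^0(q)=aq$ is the only one that meets the cap, because $\nu$ has a positive density on $(0,1)$.

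Finally, let $R$ solve~\eqref{eq:wbar} at any $\pi$. Lemma~\ref{lem:straighten} with $\lambda=1$ gives $\bar w(\pi)-\pi\le\Omega(R)-\Pi(R)\le w_{p^*}-\pi_{p^*}$. The last claim now follows from Theorem~\ref{thm:union}.
\end{proof}

In the next two examples two buyers compete for one unit, so $y(q)=1-q$. Surpluses are totals over both buyers.

\begin{example}\label{ex:123}
Let $V=\{1,2,3\}$. By~\eqref{eq:left} and~\eqref{eq:right}, $\Lambda$ falls from $\frac{59}{48}$ to $\frac{17}{24}$ at $p=\frac13$. Hence $p^*=\frac13$, and the market $(\frac12,\frac16,\frac13)$ is best for the buyers. They get $\frac{23}{36}$ and the seller gets $\frac53$. With one buyer, the corresponding numbers in Tekdir's polygon are $\frac56$ and $1$.
\end{example}

\begin{example}\label{ex:fail}
The identity $\bar w(\pi_p)=w_p$ can fail above $p^*$. Let $V=\{1,9,10\}$ and $p=\frac45$. Then $2\pi_p=\frac{48}5$ and $2w_p=1+8\cdot\frac{80}{81}+\frac{24}{25}<9.862$. Let $R\in\cR$ be the piecewise linear curve through $(0,0)$, $(\frac{23}{30},\frac{23}3)$, $(\frac9{10},\frac{81}{10})$ and $(1,\frac{81}{10})$. It has $2\Pi(R)=\frac{48}5$ as well, but $2\Omega(R)=1+8\cdot\frac{99}{100}+\frac{851}{900}>9.865$.
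\end{example}

\section{A Continuum of Values}

When $V$ is an interval nothing is rounded, and $\Omega(R)=\int_0^1R(q)y(q)\,dq/q$ is linear in $R$. The failures in Examples~\ref{ex:nonconvex} and~\ref{ex:fail} then disappear.

\begin{proposition}\label{prop:continuum}
Let $V=[a,b]$. For every supply, $U$ is convex and every frontier point is generated without segmentation. Under Condition H, the frontier consists of the points
\[
u=p(b-\rho)\int_p^1\frac{y(q)}q\,dq,\qquad\pi=bY(p)+\rho\big(Y(1)-Y(p)\big),\qquad p\in[0,1],
\]
with $u=0$ at $p=0$.
\end{proposition}

\begin{proof}
The set $\cR$ is convex and both $\Omega$ and $\Pi$ are linear, so $\bar w$ is concave. By Theorem~\ref{thm:union}, $U$ is convex. Since $R(1)\in V$ for every $R$, Lemma~\ref{lem:split} uses only one segment.

Assume Condition H. The displayed point is $(w_p-\pi_p,\pi_p)$, so it remains to show that $\bar w(\pi_p)=w_p$. At $p=0$ only $R^0$ meets the cap. Let $p>0$, $\Pi(R)\le\pi_p$ and $d=R-R^p$. If $d\le0$ everywhere, then $\Omega(R)\le w_p$. Otherwise~\eqref{eq:crossing} gives $\hat q\in[p,1)$ with $d\le0$ below $\hat q$ and $d\ge0$ above it. Since $\varepsilon$ is increasing,
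\[
\varepsilon(\hat q)\big(\Omega(R)-w_p\big)=\int_0^1\varepsilon(\hat q)\,d(q)\frac{y(q)}q\,dq\le\int_0^1\varepsilon(q)\,d(q)\frac{y(q)}q\,dq=\Pi(R)-\pi_p\le0.
\]
As $\varepsilon(\hat q)>0$, again $\Omega(R)\le w_p$.
\end{proof}

This result also limits the gain from departing from the Pareto family when $V$ is finite. Rounding down to $V$ leaves $\Pi$ unchanged and lowers $\Omega$ by at most $Y(1)\max_k\Delta_k$. Under Condition H, therefore,
\[
w_p\le\bar w(\pi_p)\le w_p+Y(1)\max_k\Delta_k\qquad\text{for all }p\in[0,1].
\]

\paragraph{Example: one unit and many buyers.} Let $V=[0,1]$ and $m=1$. In totals over the $n$ buyers, the frontier is
\[
nu=np\int_p^1\frac{(1-q)^{n-1}}q\,dq,\qquad n\pi=1-(1-p)^n.
\]
Setting $n=1$ gives the known curve $u=\pi\ln(1/\pi)$, whose peak is $1/e\approx0.368$. For $n=2$ the peak is about $0.324$. As $n\to\infty$ with $np=x>0$ fixed, dominated convergence gives the limit
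\[
\Big(x\int_x^\infty\frac{e^{-t}}t\,dt,\ 1-e^{-x}\Big),
\]
whose first coordinate peaks at about $0.281$. The markets that are best for the buyers make high values rare enough that rents survive any number of competitors.

\section{Concluding Remarks}

Limited supply ties the segments together, and outcomes can no longer be mixed. The union over markets can then lose its convexity, but it is still the whole region below one frontier, and that frontier is still the largest efficient surplus under a cap on profit, less the profit. The information needed to reach it is modest. It is enough to reveal a random fraction of the consumers whose value is above the lowest one in the market.

Two questions remain open. For auctions with finitely many values, I do not have a closed form for the frontier above the consumer-optimal point, and Example~\ref{ex:fail} shows that one would have to go outside the Pareto family. The auction results also assume that all buyers are drawn from the same market. If each buyer has her own unknown distribution, the common virtual value function of Lemma~\ref{lem:split} need not exist, and a different argument is required.

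\end{document}
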